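\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Isoperimetry and ergodicity without symmetry or curvature conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider densities that are products of regularly or rapidly varying functions of subanalytic functions. The class contains every integrable $e^{-V}$ with $V$ a polynomial, every positive rational density, and the posteriors of polynomial and ReLU regression models. We prove that the isoperimetric profile of such a distribution is controlled by the law of the norm alone, however thin or curved its ridges are. Consequently a Gaussian moment is equivalent to the logarithmic Sobolev inequality, an exponential moment to the Poincar\'e inequality, and a fractional moment to a spectral gap for the diffusion associated with the mixed preconditioned Crank--Nicolson (MpCN) algorithm. The proof replaces the logarithmic transformation behind the MpCN algorithm by logarithmic coordinates on a resolution of singularities.
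\end{abstract}

\section{Introduction}

A Markov process that moves locally can converge at a geometric rate only if its target $\Pi$ has light enough tails. The Langevin diffusion and the random-walk Metropolis (RWM) kernel need an exponential moment of $\|x\|$ (\citet{BGL,JT}). \citet{K} observed that the MpCN proposal is a random walk in the variable $\log\|x\|$, so that it needs only a fractional moment. He proved that this moment is also sufficient for regularly varying densities that are asymptotically spherically symmetric, and he left the non-symmetric case open. For light tails he assumed the curvature condition of \citet{JH}.

Known converses of the moment conditions rest on hypotheses of this kind. They are a drift or curvature condition (\citet{RT,JH,BBCG}), a lower bound on the Hessian of $-\log\pi$ (\citet{Wang,Milman}), convexity (\citet{Bob99,Bob07,BL,MFY}), or radial or product structure (\citet{CGGR}). Recent samplers for heavy tails are proved uniformly ergodic when $\pi(x)$ decays faster than $\|x\|^{-d}$ in every direction (\citet{YLR,GLRY,BrM}). All these hypotheses can fail when the density has ridges, as posteriors of nonlinear models often do. Even for $\pi\propto e^{-V}$ with $V$ a polynomial, where \citet{HN} give several criteria, we know of no characterization of the Poincar\'e or the logarithmic Sobolev inequality.

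In this paper we show that no such hypothesis is needed for \textbf{composite densities}
\begin{align*}
\pi(x)\asymp h_1(g_1(x))\cdots h_n(g_n(x)).
\end{align*}
Here each $h_i$ is a regularly or rapidly varying function of one variable. Each $g_i\ge1$ is an arbitrary continuous globally subanalytic function, for example a piecewise polynomial. The formal definition is in Section \ref{sec:class}.

Define the radius $R(v)$ by $\Pi(\|x\|>R(v))=v$. Let $\Pi^+(A)$ be the boundary measure of $A$. For $0<v\le1/2$, the isoperimetric profile $I(v)$ is the infimum of $\Pi^+(A)$ over the sets of probability $v$ or $1-v$. The main result is the following, and it is proved in Section \ref{sec:iso}.

\begin{theorem}\label{th:iso}
Let $\Pi$ have a composite density on $\R^d$, and let $\int\|x\|^\delta\,\Pi(\dif x)<\infty$ for some $\delta>0$. Then the following hold for $0<v\le1/2$.
\begin{description}
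\item[Heavy-tailed class] If some moment of $\|x\|$ is infinite, then
\begin{align*}
I(v)\asymp\Pi^+(\|x\|>R(v))\asymp\frac{v}{R(v)}.
\end{align*}
\item[Light-tailed class] If all moments of $\|x\|$ are finite, then
\begin{align*}
I(v)\ge c\,\frac{v\log(1/v)}{R(v)}.
\end{align*}
If the rapidly varying factors are of Weibull type, both sides are of the order of $\Pi^+(\|x\|>R(v))$.
\end{description}
\end{theorem}

For polynomial potentials and for rational densities, the theorem says that exteriors of balls solve the isoperimetric problem up to a constant factor. The light-tailed bound has the form found by \citet{Bob99} for log-concave measures and by \citet{Milman} under lower curvature bounds. It follows that the necessary conditions for ergodicity are sufficient.

\begin{theorem}\label{th:erg}
Let $\Pi$ have a composite density on $\R^d$. Each moment condition below is understood to hold for some $\delta>0$.
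\begin{enumerate}
\item[(a)] The MpCN diffusion has a spectral gap if and only if $\int\|x\|^\delta\dif\Pi<\infty$.
\item[(b)] The Langevin diffusion has a spectral gap if and only if $\int e^{\delta\|x\|}\dif\Pi<\infty$.
\item[(c)] $\Pi$ satisfies the logarithmic Sobolev inequality if and only if $\int e^{\delta\|x\|^2}\dif\Pi<\infty$.
\end{enumerate}
\end{theorem}

For a polynomial $V$, the conditions in (b) and (c) say that $V$ grows at least linearly and at least quadratically (Corollary \ref{cor:poly}). By (c), every posterior with a Gaussian prior and a bounded composite likelihood satisfies the logarithmic Sobolev inequality. This includes ReLU networks and tensor factorizations, for every data set. We also determine the sub-geometric rates and give the consequences for the RWM and MpCN kernels.

The results have two limits. The constants depend on the target and are not explicit. Also, some restriction on the $g_i$ is necessary: $\exp(-\|x\|^2(2+\sin\|x\|))$ has a Gaussian moment, but its wells are arbitrarily deep.

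The idea comes from the random-walk property in \citet{K}. Passing to $(\log\|x\|,x/\|x\|)$ amounts to blowing up the point at infinity and taking a logarithm, and it turns a symmetric power tail into an exponential one. Further blow-ups do the same for every ridge. Resolution of singularities was applied to integrals by \citet{Atiyah}, to Bayesian asymptotics by \citet{Watanabe}, and to Sobolev-type inequalities on compact subanalytic domains by \citet{BosM}. \citet{VV} proved the Poincar\'e inequality on bounded subanalytic domains. Here we use it to construct vector fields along which all the large $g_i$ increase simultaneously. These fields replace the radial direction in the usual drift argument.

Section \ref{sec:setting} introduces the processes, the targets and the coordinates. Section \ref{sec:iso} treats isoperimetry and Section \ref{sec:erg} treats ergodicity.

Throughout, $d\ge2$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $B_r=\{\|x\|\le r\}$, $T(r)=\Pi(B_r^c)$ and $g_0(x)=(1+\|x\|^2)^{1/2}$. The boundary measure is $\Pi^+(A)=\liminf_{\epsilon\downarrow0}\Pi(A^\epsilon\setminus A)/\epsilon$, where $A^\epsilon$ is the $\epsilon$-neighbourhood of $A$.

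\section{Composite densities and their transformation}\label{sec:setting}

In this section we define the processes and the targets, and then construct the change of variables used in the proofs.

\subsection{Reversible proposals and their diffusions}\label{sec:kernels}

Let the proposal kernel $Q$ be reversible for $\tilde\pi(x)\dif x$, and put $\varpi=\pi/\tilde\pi$. The Metropolis--Hastings kernel $P$ accepts $x^*\sim Q(x,\cdot)$ with probability $\alpha(x,x^*)=\min\{1,\varpi(x^*)/\varpi(x)\}$. Its Dirichlet form is $\E(f)=\frac12\iint(f(x)-f(y))^2\Pi(\dif x)P(x,\dif y)$.

\begin{definition}[RWM and MpCN kernels]
Let $w,\tilde w\sim N_d(0,I_d)$ be independent. The RWM kernel has $x^*=x+\sigma w$ with $\sigma>0$, and $\tilde\pi=1$. The MpCN kernel on $\R^d\setminus\{0\}$ has
\begin{align*}
x^*=\rho^{1/2}x+(1-\rho)^{1/2}\|x\|\frac{w}{\|\tilde w\|}
\end{align*}
with $0<\rho<1$, and $\tilde\pi(x)=\|x\|^{-d}$.
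\end{definition}

\begin{definition}[Diffusions]
The Langevin diffusion and the \textbf{MpCN diffusion} are the $\Pi$-reversible diffusions with Dirichlet forms
\begin{align*}
\E(f)=\int\|\nabla f\|^2\dif\Pi\quad\text{and}\quad\E(f)=\int\|x\|^2\|\nabla f\|^2\dif\Pi.
\end{align*}
\end{definition}

These are the formal limits of the two kernels as $\sigma\to0$ and $\rho\to1$. A process has a \textbf{spectral gap} if the Poincar\'e inequality $\Var(f)\le C\E(f)$ holds. The logarithmic Sobolev inequality is $\int f^2\log f^2\dif\Pi\le C\int\|\nabla f\|^2\dif\Pi$ for $\int f^2\dif\Pi=1$.

Both proposals are positive semidefinite, since the first is a Gaussian convolution and the second is a scale mixture of Ornstein--Uhlenbeck kernels. Hence $P$ is positive semidefinite (\citet{RU}). Therefore $P$ has a spectral gap if and only if it is geometrically ergodic from $\Pi$-almost every starting point (\citet{RR,RT01}).

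\subsection{Composite densities}\label{sec:class}

A function on $\R^d$ is \textbf{globally subanalytic} if its graph is a subanalytic subset of $(\R\mathbb{P}^1)^{d+1}$. These functions include the polynomials, $\arctan$, and restrictions of analytic functions to compact cubes. They are stable under arithmetic operations, roots, maxima, composition, and all definitions by first-order formulas. We use two standard facts (\citet{DM}).
\begin{enumerate}
\item[(S1)] A globally subanalytic function of $s\in\R$ either vanishes for large $s$ or is asymptotic to $as^b$ as $s\to\infty$, with $a\ne0$.
\item[(S2)] The discrete fibres of a globally subanalytic map are finite, with bounded cardinality.
\end{enumerate}
If $g$ is continuous and globally subanalytic, then (S1) gives $|g|\le Cg_0^C$. Moreover, there is $N$ such that for large $s$
\begin{align}\label{eq:modulus}
\|x\|\le s,\ \|x-y\|\le s^{-N}\quad\Longrightarrow\quad|g(x)-g(y)|\le1/s.
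\end{align}
Indeed, the largest number in $(0,1]$ that can replace $s^{-N}$ is a positive globally subanalytic function of $s$.

\begin{definition}
For a $C^1$ function $h:[1,\infty)\to(0,\infty)$ put $\lambda(s)=-sh'(s)/h(s)$. We call $h$ a \textbf{regular factor} if $\lambda(s)$ has a finite limit as $s\to\infty$. We call it a \textbf{rapid factor} if $h=e^{-V}$ with $V\ge1$ and
\begin{align}\label{eq:rapid}
cV\le\lambda\le CV^q
\end{align}
for some $q\ge1$. A rapid factor is of \textbf{Weibull type} if we can take $q=1$.
\end{definition}

\begin{definition}
A continuous probability density $\pi$ on $\R^d$ is \textbf{composite} if $\pi\asymp\prod_{i=1}^nh_i\circ g_i$, where each $h_i$ is a regular or rapid factor and each $g_i:\R^d\to[1,\infty)$ is continuous and globally subanalytic.
\end{definition}

It suffices that $V\to\infty$ and that (\ref{eq:rapid}) holds for large $s$, because $h$ may be changed on a compact interval. Thus $\exp(-s^p)$, $p>0$, is of Weibull type, and $\exp(-e^s)$ is rapid. Every regularly varying function is asymptotic to a regular factor (\citet{BGT}), so the heavy-tailed class of \citet{K} is included. His light-tailed class is defined by a curvature condition and is not a subclass.

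For a function $g$ of either sign and a positive function $F$, we can write $F(g)=F(g_+)F(-g_-)/F(0)$ and treat the two tails of $F$ separately. Hence Gaussian, Laplace, Student, logistic, probit and Poisson likelihoods have the composite form whenever the predictor is a continuous globally subanalytic function of the parameter. So do independent Gaussian, Laplace and Student priors.

We shall write
\begin{align*}
\pi\asymp Ge^{-U},\qquad G=\prod_{i\ \mathrm{regular}}h_i\circ g_i,\qquad U=1+\sum_{i\ \mathrm{rapid}}V_i\circ g_i.
\end{align*}
Since $\lambda_i$ is bounded for a regular factor, $cg_0^{-C}\le G\le Cg_0^C$.

\subsection{Logarithmic coordinates}

Call a smooth function $\eta$ on $(0,\infty)^d$ a \textbf{remainder} if it is bounded and $|\partial_j\eta(t)|\le Ce^{-t_j}$ for every $j$.

\begin{proposition}\label{pro:charts}
There is a finite family of analytic local diffeomorphisms $\phi:(0,\infty)^d\to\R^d$, called charts, with the following properties. Here $J=|\det D\phi|$.
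\begin{enumerate}
\item[(a)] $\int F\dif x\asymp\sum_\phi\int(F\circ\phi)J\,\dif t$, uniformly in measurable $F\ge0$.
\item[(b)] For each chart there are $u_0,\dots,u_n\in\{0,1,2,\dots\}^d$ and $b\in\mathbb{Z}^d$ such that $\log g_i(\phi(t))-\langle u_i,t\rangle$ and $\log J(t)-\langle b,t\rangle$ are remainders.
\item[(c)] $\|\partial_j\phi\|\le C\,g_0\circ\phi$ for every $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z(x)=(x/g_0(x),1/g_0(x),\dots,1/g_n(x))$. The closure $Z$ of $z(\R^d)$ is a compact subanalytic set of dimension $d$. By continuity of the $g_i$, the points of $Z$ with non-zero $(d+1)$st coordinate are exactly the points $z(x)$.

The uniformization theorem (Theorem 0.1 of \citet{BM}) states that a closed subanalytic set is the image of an analytic manifold of the same dimension under a proper analytic map. So there are a compact analytic $d$-manifold $M$ and an analytic map $(\xi,\zeta_0,\dots,\zeta_n)$ from $M$ onto $Z$. Then $\Phi=\xi/\zeta_0$ maps $\{\zeta_0>0\}$ onto $\R^d$, and $\zeta_i=1/(g_i\circ\Phi)$ there. In local coordinates, $\Theta=\zeta_0^{2d}\det D\Phi$ is analytic across $\{\zeta_0=0\}$. We discard the components of $M$ on which $\zeta_0$ or $\Theta$ vanishes identically. By Sard's theorem this loses only a null subset of $\R^d$.

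Next we use Hironaka's theorem in the following form (\citet{Hironaka}; Theorem 2.3 of \citet{Watanabe}). Let $H\not\equiv0$ be analytic near a point. Then there is a proper analytic map $\tau$ from a $d$-manifold to a neighbourhood of that point which is an isomorphism over $\{H\neq0\}$. Moreover, each point of the manifold is the centre of coordinates $y$ in which $H\circ\tau$ and $\det D\tau$ are monomials times non-vanishing analytic functions.

Apply this at each point of $M$ to $H=\Theta\zeta_0\cdots\zeta_n$. Each factor of $H\circ\tau$ is then also a monomial times a non-vanishing analytic function. By compactness and properness, the images of finitely many closed coordinate cubes cover $\{H\ne0\}$. Rescale these cubes to $[-1,1]^d$ and split them into open orthants. On each orthant put $|y_j|=e^{-t_j}$ and $\phi(t)=\Phi(\tau(y))$.

An analytic function on the closed cube is a remainder as a function of $t$, and (b) follows. We have
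\begin{align*}
\partial_j\phi=\zeta_0^{-1}\partial_j\xi-\phi\,\partial_j\log\zeta_0,
\end{align*}
where $\partial_j\xi$ and $\partial_j\log\zeta_0$ are bounded. This gives (c). The charts cover $\R^d$ up to a null set. On each open orthant, $\Phi\circ\tau$ is a globally subanalytic local diffeomorphism, so it has bounded multiplicity by (S2). The change of variables formula gives (a).
\end{proof}

Fix a chart and let $m=((Ge^{-U})\circ\phi)J$ be the transformed density. We often omit the composition with $\phi$. By (b),
\begin{align}\label{eq:slope}
-\partial_j\log m=\sum_{i=1}^n\lambda_i(g_i)\left(u_{ij}+O(e^{-t_j})\right)-b_j+O(e^{-t_j}).
\end{align}
Call the direction $j$ \textbf{steep} if $u_{ij}>0$ for some rapid factor $i$. Since $g_i\le Cg_0^C$, a steep direction has $u_{0j}>0$. Call $j$ \textbf{flat} if $u_{0j}>0$ and $j$ is not steep. Then $U$ is bounded on a set if and only if the steep coordinates are. Likewise $\phi$ is bounded on a set if and only if the steep and flat coordinates are.

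For a flat direction put
\begin{align*}
\beta_j=\sum_{i\ \mathrm{regular}}\lambda_i(\infty)u_{ij}-b_j.
\end{align*}
With $m_0=GJ$, the same computation as in (\ref{eq:slope}) gives
\begin{align}\label{eq:beta}
-\partial_j\log m_0\to\beta_j\quad(t_j\to\infty),\quad\text{uniformly in the other coordinates.}
\end{align}

\begin{assumption}\label{ass}
$\Pi$ has a composite density. Either $\int\|x\|^\delta\dif\Pi<\infty$ for some $\delta>0$, or every regular factor is a power function.
\end{assumption}

\begin{lemma}\label{lem:classes}
Under Assumption \ref{ass}, $\beta_j>0$ for every flat direction. If some chart has a flat direction, then $T(r)\ge r^{-C}$ for large $r$, and $\Pi$ is in the heavy-tailed class. Otherwise $U\ge cg_0^c$, and $\Pi$ is in the light-tailed class.
\end{lemma}

\begin{proof}
Let $j$ be flat, and consider the strip where $t_k<1$ for $k\ne j$. There $U$ is bounded, $g_0\asymp e^{u_{0j}t_j}$, and $m=e^{-(\beta_j+o(1))t_j}$ by (\ref{eq:beta}). Proposition \ref{pro:charts}(a) now gives $T(r)\ge r^{-C}$. If $g_0^\delta m$ is integrable on the strip, then $\beta_j\ge\delta$. If all regular factors are powers, then $m\asymp e^{-\beta_jt_j}$ on the strip, and integrability of $m$ gives $\beta_j>0$.

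If there is no flat direction, then $\log g_0\le C+C\sum_{i\ \mathrm{rapid}}\log g_i$ in every chart. By continuity this holds on $\R^d$. Since (\ref{eq:rapid}) implies $V_i(s)\ge s^c$, we get $U\ge cg_0^c$. As $G\le Cg_0^C$, all moments are finite.
\end{proof}

\section{Isoperimetry}\label{sec:iso}

Assumption \ref{ass} is in force in this section. We first prove one inequality that holds in both classes. From it we derive the lower bounds of Theorem \ref{th:iso}, and then we show that balls attain them. We use the cutoff $\chi_r(x)=\min\{1,(2-\|x\|/r)_+\}$, which satisfies $\|x\|\|\nabla\chi_r\|\le2\cdot1_{B_r^c}$.

\subsection{A scale-invariant inequality}

\begin{proposition}\label{pro:key}
If $f$ is bounded, locally Lipschitz on $\R^d\setminus\{0\}$, and $\Pi(f=0)\ge1/4$, then
\begin{align}\label{eq:key}
\int|f|\,U\,\dif\Pi\le C\int\|x\|\,\|\nabla f\|\,\dif\Pi.
\end{align}
\end{proposition}

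\begin{proof}
First let $f\ge0$ be Lipschitz with compact support, and let it vanish on $B_{r_0}$, where $r_0\ge1$ is chosen below. Fix a chart and put $F=f\circ\phi$ and $W=(g_0\|\nabla f\|)\circ\phi$. By Proposition \ref{pro:charts}(c), $|\partial_jF|\le CW$ almost everywhere.

Let $j$ be steep or flat, so that $F=0$ for large $t_j$. If $\psi:(0,\infty)\to[0,1]$ is Lipschitz and vanishes near $0$, then integration by parts in $t_j$ gives
\begin{align}\label{eq:parts}
\int F\left\{-\psi(t_j)\partial_j\log m-\psi'(t_j)\right\}m\,\dif t=\int\psi(t_j)(\partial_jF)\,m\,\dif t\le C\int Wm\,\dif t.
\end{align}

\emph{Steep directions.} Take $\psi(s)=\min\{1,(s-L)_+\}$ and sum the braces in (\ref{eq:parts}) over the steep $j$. By (\ref{eq:slope}), a rapid factor $i$ contributes
\begin{align*}
\lambda_i(g_i)\Big(\sum_{j\ \mathrm{steep}}\psi(t_j)u_{ij}+O(e^{-L})\Big),
\end{align*}
and all other terms are bounded. Fix $L$ so that the $O(e^{-L})$ terms are at most $1/2$ in absolute value. If $u_{ij}\ge1$ and $t_j\ge L+1$ for some $j$, then the contribution of $i$ is at least $\lambda_i(g_i)/2\ge cV_i(g_i)$. If there is no such $j$, then $g_i$ is bounded, and so are $V_i(g_i)$ and the contribution. Hence the sum of the braces is at least $cU-C$ everywhere, and
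\begin{align*}
\int FUm\,\dif t\le C\int Wm\,\dif t+C\int Fm\,\dif t.
\end{align*}
For a large constant $K$, the part of the last integral over $\{U>K\}$ can be absorbed into the left-hand side. Thus
\begin{align}\label{eq:steep}
\int FUm\,\dif t\le C\int Wm\,\dif t+C\int_{\{U\le K\}}Fm\,\dif t.
\end{align}

\emph{Flat directions.} For some $L'$, the set $\{U\le K\}$ lies in $D=\{t:t_j\le L'\text{ for all steep }j\}$. On $D$ the function $U$ is bounded, so $m\asymp m_0$. For flat $j$, (\ref{eq:parts}) remains true with $m_0$ in place of $m$ and with the integrals restricted to $D$.

By (\ref{eq:beta}) and Lemma \ref{lem:classes}, there are $\beta>0$ and $L''>0$ such that $-\partial_j\log m_0\ge2\beta$ whenever $j$ is flat and $t_j\ge L''$. Now take $\psi(s)=\min\{1,\beta(s-L'')_+/d\}$. The sum of the braces over the flat $j$ is at least
\begin{align*}
2\beta\sum_{j\ \mathrm{flat}}\psi(t_j)-\beta.
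\end{align*}
This is at least $\beta$ if some flat coordinate exceeds $L''+d/\beta$. On the rest of $D$ all steep and flat coordinates are bounded, so $\phi$ is bounded. We choose $r_0$ larger than this bound in every chart, so that $F=0$ there. It follows that $\int_DFm\,\dif t\le C\int Wm\,\dif t$.

Insert this in (\ref{eq:steep}) and sum over the charts. Since $g_0\le\sqrt2\|x\|$ outside $B_{r_0}$, we obtain (\ref{eq:key}) for our $f$. Replacing $f$ by $f\chi_r$ and letting $r\to\infty$ extends it to all bounded locally Lipschitz $f\ge0$ that vanish on $B_{r_0}$. The choice $f=1-\chi_{r_0}$ shows that $U$ is $\Pi$-integrable.

\emph{General $f$.} Let $a$ be the Lebesgue average of $f$ over the annulus $S=B_{2r_0}\setminus B_{r_0}$. Apply the inequality just proved to $|f-a|(1-\chi_{r_0})$. For $f_0=|f-a|\chi_{r_0}$, use
\begin{align*}
d\int f_0\,\dif x=-\int\langle x,\nabla f_0\rangle\dif x\le\int\|x\|\|\nabla f_0\|\dif x
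\end{align*}
together with $\pi\asymp1$ and $U\asymp1$ on $B_{2r_0}$. Adding the two bounds,
\begin{align*}
\int|f-a|U\dif\Pi\le C\int\|x\|\|\nabla f\|\dif\Pi+C\int_S|f-a|\dif x\le C\int\|x\|\|\nabla f\|\dif\Pi.
\end{align*}
The last step is the $L^1$ Poincar\'e inequality on the connected annulus $S$. Finally $|a|/4\le\int|f-a|\dif\Pi$ and $U$ is integrable, so (\ref{eq:key}) follows.
\end{proof}

Taking $f=\min\{1,(\log(\|x\|/r))_+/\log K\}$ gives $T(Kr)\le CT(r)/\log K$ for $K>1$ and $r\ge R(1/2)$. Therefore, for each $\gamma\in(0,1)$,
\begin{align}\label{eq:quantile}
R(\gamma v)\le C_\gamma R(v)\quad(v\le1/2),\qquad\text{and}\qquad T(r)\le Cr^{-c}.
\end{align}
In particular, the second alternative in Assumption \ref{ass} implies the first.

\subsection{Lower bound for heavy tails}

Let $\Pi(A)=v\le1/2$. Let $\mathsf p$ be either $\Pi^+(A)$ or $\Pi^+(A^c)$, and assume that it is finite. We need lower bounds on $\mathsf p$. There are Lipschitz functions $f_k$ with values in $[0,1]$ such that
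\begin{align}\label{eq:approx}
f_k\to1_A\ \text{a.e.},\qquad\Pi(f_k=0)\ge1/4,\qquad\limsup_k\int\|\nabla f_k\|\dif\Pi\le\mathsf p.
\end{align}
Indeed, take $(1-\operatorname{dist}(\cdot,A)/\epsilon)_+$ or $\min\{1,\operatorname{dist}(\cdot,A^c)/\epsilon\}$ along a suitable sequence $\epsilon\to0$. Applying (\ref{eq:key}) to $f_k\chi_r$, we obtain a constant $C_0$ such that
\begin{align}\label{eq:set}
\int_{A\cap B_r}U\dif\Pi\le C_0\left(r\mathsf p+T(r)\right)\qquad(r>0).
\end{align}

\begin{proposition}\label{pro:heavy}
In both classes, $I(v)\ge cv/R(v)$.
\end{proposition}

\begin{proof}
Take $r=R(\gamma v)$ with $\gamma=1/(2+2C_0)$. Since $U\ge1$, the left-hand side of (\ref{eq:set}) is at least $(1-\gamma)v$. Hence $C_0r\mathsf p\ge v/2$, and (\ref{eq:quantile}) gives the claim.
\end{proof}

\subsection{Lower bound for light tails}

For a set that lies where the density is small, the weight $U$ in (\ref{eq:set}) supplies the factor $\log(1/v)$. Any other set of small probability is locally sparse, and so has a large boundary.

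\begin{proposition}\label{pro:light}
In the light-tailed class, $I(v)\ge cv\log(1/v)/R(v)$.
\end{proposition}

\begin{proof}
Put $\ell=\log(1/v)$. By Proposition \ref{pro:heavy} we may assume that $\ell$ is large. If $\Pi(A\cap\{U>\ell/2\})\ge v/2$, take $r=R(v/4)$ in (\ref{eq:set}). Then $\ell v/8\le C_0(r\mathsf p+v/4)$, and the claim follows from (\ref{eq:quantile}).

Suppose instead that $\Pi(A\cap\{U\le\ell/2\})\ge v/2$. By Lemma \ref{lem:classes}, the set $\{U\le\ell/2\}$ lies in a ball of radius $\ell^C$. Partition $\R^d$ into cubes of side $\ell^{-N}$, and keep the finitely many cubes $D$ that meet this set. Let $q$ be a common exponent in (\ref{eq:rapid}). By (\ref{eq:modulus}), we can fix $N\ge1$ so that each $g_i$, and hence each $\log g_i$, oscillates by at most $\ell^{-q-1}$ on each such cube.

As long as $V_i\le\ell$, we have $\dif V_i/\dif\log s\le C\ell^q$. So $U$ and $\log G$ have bounded oscillation on $D$, and $\pi$ varies on $D$ by a bounded factor. Also
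\begin{align*}
\Pi(D)\ge\ell^{-C}e^{-\ell/2}\ge2v.
\end{align*}
The Poincar\'e inequality on a cube gives
\begin{align*}
\int_D|f_k-a_k|\dif\Pi\le C\ell^{-N}\int_D\|\nabla f_k\|\dif\Pi,
\end{align*}
where $a_k$ is the $\Pi$-average of $f_k$ over $D$. The left-hand side converges to $2\Pi(A\cap D)(1-\Pi(A\cap D)/\Pi(D))$, which is at least $\Pi(A\cap D)$. Summing over the cubes and using (\ref{eq:approx}), we get $v/2\le C\ell^{-N}\mathsf p$. This suffices because $R(v)\ge R(1/2)>0$.
\end{proof}

\subsection{Optimality of balls}

Since $\pi$ is continuous, $\Pi^+(B_r^c)=-T'(r)$. The next proposition therefore completes the proof of Theorem \ref{th:iso}.

\begin{proposition}\label{pro:balls}
Let $r\ge R(1/2)$, $v=T(r)$ and $\ell=\log(1/v)$. In the heavy-tailed class, $-T'(r)\le Cv/r$. In the light-tailed class with rapid factors of Weibull type, $-T'(r)\le Cv\ell/r$.
\end{proposition}

\begin{proof}
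We may assume that $r$ is large. Put $s_0=1$ in the first case and $s_0=1/\ell$ in the second. Let $S=B_{r+\epsilon}\setminus B_r$ with $\epsilon<1$. By (\ref{eq:quantile}), $\ell\ge c\log r$. So for a large constant $K$,
\begin{align}\label{eq:shell}
\Pi(S\cap\{U>K\ell\})\le\epsilon r^Ce^{-K\ell}\le\epsilon v/r.
\end{align}

Fix a chart and a point $t$ with $\phi(t)\in S$ and $U\le K\ell$. We claim that there is a direction $j$ with
\begin{align}\label{eq:claim}
u_{0j}\ge1,\qquad t_j\ge c\log r,\qquad m(t+se_j)\ge c\,m(t)\quad(0\le s\le s_0).
\end{align}
Since $\langle u_0,t\rangle=\log r+O(1)$, some $j$ has the first two properties.

In the light-tailed case, $|\partial_jU|\le CU$ and $|\partial_j\log m|\le CU$. Hence $U\le2K\ell$ on the segment in (\ref{eq:claim}), and the claim follows. In the heavy-tailed case, $\ell\le C\log r$ by Lemma \ref{lem:classes}. The steep coordinates of $t$ are then $O(\log\log r)$, so $j$ is flat. Consequently $|\partial_jU|\le CU^qe^{-t_j}\le1$ as long as $U\le K\ell+1$. Since $\partial_j\log m_0$ is bounded, the claim follows again.

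Now fix $j$ and a line parallel to $e_j$. Where $t_j\ge c\log r$ we have $\partial_j\log g_0\ge1/2$. So the points of this line that satisfy $\phi(t)\in S$ and (\ref{eq:claim}) lie in an interval of length at most $C\epsilon/r$. At each of them, $m(t)$ is at most $C/s_0$ times the integral of $m1_{\{\|\phi\|>r\}}$ over the line. Integrate over the lines, and sum over $j$ and the charts. By Proposition \ref{pro:charts}(a),
\begin{align*}
\Pi(S\cap\{U\le K\ell\})\le C\epsilon v/(rs_0).
\end{align*}
Add (\ref{eq:shell}), divide by $\epsilon$ and let $\epsilon\to0$.
\end{proof}

\section{Ergodicity}\label{sec:erg}

We now turn the isoperimetric bounds into convergence results, first for the diffusions and then for the kernels. The passage from isoperimetry to convergence uses known methods.

\subsection{Ergodicity of the diffusions}

\begin{proof}[Proof of Theorem \ref{th:erg}]
Under a Poincar\'e inequality, a function with bounded carr\'e du champ has an exponential moment. Under a logarithmic Sobolev inequality it has a Gaussian moment (Sections 4.4 and 5.4 of \citet{BGL}). Necessity follows on taking $\log g_0$ in (a), and $g_0$ in (b) and (c).

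For sufficiency in (a), let $f$ be bounded and Lipschitz with median $0$. Apply (\ref{eq:key}) to $f_+^2$ and $f_-^2$, and use the Cauchy--Schwarz inequality. This gives $\int f^2\dif\Pi\le C\int\|x\|^2\|\nabla f\|^2\dif\Pi$.

If $\int e^{\delta\|x\|^p}\dif\Pi<\infty$ for some $p>0$, then $R(v)\le C(\log(1/v))^{1/p}$. By Theorem \ref{th:iso},
\begin{align}\label{eq:weibull}
I(v)\ge cv\,(\log(1/v))^{1-1/p}.
\end{align}
For $p=1$ this implies the Poincar\'e inequality, by Cheeger's inequality. For $p=2$ it implies the logarithmic Sobolev inequality (\citet{Ledoux}).
\end{proof}

\begin{corollary}\label{cor:poly}
Let $\pi\propto e^{-V}$ be a probability density, where $V$ is a polynomial or any continuous globally subanalytic function. Then the MpCN diffusion has a spectral gap. The Langevin diffusion has a spectral gap if and only if $V(x)\ge c\|x\|-C$. The logarithmic Sobolev inequality holds if and only if $V(x)\ge c\|x\|^2-C$.

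The MpCN diffusion also has a spectral gap for every positive continuous rational density.
\end{corollary}

\begin{proof}
By (\ref{eq:modulus}), for large $x$ we have $V\le V(x)+1$ on a ball of radius $\|x\|^{-N}$ around $x$. Integrating over this ball gives $V\ge-C\log g_0-C$. By (S1) applied to $r\mapsto\min_{B_r}V$, the function $V$ is bounded below. Hence $\pi$ is composite, with $g_1=V-\inf V+1$ and $h_1(s)=e^{-s}$. Integration over the same ball shows that finiteness of $\int e^{\delta\|x\|^p}\dif\Pi$ implies $V\ge c\|x\|^p-C$. The converse is clear.

A rational density equals $\max\{\pi,1\}/\max\{1/\pi,1\}$, so it is composite with power factors. In both cases Assumption \ref{ass} holds, and (\ref{eq:quantile}) gives a fractional moment. Now apply Theorem \ref{th:erg}.
\end{proof}

For example, $V(x)=\|x\|^2+L(x)$ gives a logarithmic Sobolev inequality for every non-negative polynomial $L$. For $L=(x_2-x_1^2)^2$ the Hessian of $V$ is already unbounded below.

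\subsection{Ergodicity of the Metropolis kernels}

For a Metropolis--Hastings kernel, geometric ergodicity also requires
\begin{align}\label{eq:accept}
\Pi\text{-}\operatorname{ess\,sup}P(x,\{x\})<1
\end{align}
(\citet{RT}). This and the moment condition are the two necessary conditions in Section 3.1 of \citet{K}. For composite densities there is no further obstruction.

We consider two cases, each with a bounded non-decreasing function $\kappa$ on $(0,1/2]$:
\begin{enumerate}
\item[(H)] Assumption \ref{ass} holds, $\Pi$ is heavy-tailed, and $\kappa(v)=1/R(v)$;
\item[(W)] $\pi$ is composite, $\int e^{\delta\|x\|^p}\dif\Pi<\infty$ with $0<p\le1$, and $\kappa(v)=(\log(1/v))^{1-1/p}$.
\end{enumerate}
In both cases $I(v)\ge cv\kappa(v)$ and $\kappa(v/2)\asymp\kappa(v)$. The next lemma is the close coupling argument of \citet{LS}, in the form given by \citet{ALPW}.

\begin{lemma}\label{lem:flux}
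Assume (\ref{eq:accept}), and let $\Pi(A)=v\le1/2$. The flux $\int_AP(x,A^c)\Pi(\dif x)$ is at least $cv$ for the MpCN kernel under Assumption \ref{ass}. It is at least $cv\kappa(v)$ for the RWM kernel under (H) or (W).
\end{lemma}

\begin{proof}
Discard a null set, so that the acceptance probability is at least $a>0$. Let $\mathsf d$ be the Euclidean metric for RWM, and the length metric $\|\dif x\|/\|x\|$ for MpCN. There is $\epsilon>0$ such that $Q(x,\cdot)$ and $Q(y,\cdot)$ have total variation distance at most $a/2$ when $\mathsf d(x,y)<\epsilon$. This follows from Scheff\'e's lemma at one point, and from equivariance of $Q$ under translations or under rotations and dilations.

If $\varpi(x)\ge\varpi(y)$, then $\alpha(y,\cdot)\ge\alpha(x,\cdot)$. Hence, for $\mathsf d(x,y)<\epsilon$, the measures $P(x,\cdot)$ and $P(y,\cdot)$ have a common part of mass at least $a/2$. So the sets
\begin{align*}
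A_1=\{x\in A:P(x,A^c)<a/4\},\qquad A_2=\{y\notin A:P(y,A)<a/4\}
\end{align*}
are at distance at least $\epsilon$. By reversibility the flux is at least $a\Pi(A_3)/8$, where $A_3=(A_1\cup A_2)^c$. If $\Pi(A_1)<v/2$ or $\Pi(A_2)<1/4$, then $\Pi(A_3)\ge v/2$ and we are done.

Otherwise let $f=(1-\mathsf d(\cdot,A_1)/\epsilon)_+$, whose gradient vanishes almost everywhere outside $A_3$. For MpCN, (\ref{eq:key}) gives $v/2\le C\Pi(A_3)/\epsilon$. For RWM, the co-area inequality gives
\begin{align*}
\Pi(A_3)/\epsilon\ge\int_0^1\Pi^+(f>s)\,\dif s\ge\inf_{v/2\le v'\le1/2}I(v')\ge cv\kappa(v).
\end{align*}
This proves the lemma.
\end{proof}

Cheeger's inequality for Markov chains (\citet{LawS}) now gives the following.

\begin{corollary}\label{cor:mh}
Let $\pi$ be composite. The MpCN kernel is geometrically ergodic if and only if (\ref{eq:accept}) holds and $\Pi$ has a fractional moment. The RWM kernel is geometrically ergodic if and only if (\ref{eq:accept}) holds and $\Pi$ has an exponential moment.
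\end{corollary}

\subsection{Sub-geometric rates}

When there is no exponential moment, the law of the norm still determines the rate. Let $P_t$ be the Langevin semigroup, or the $t$-th power of an RWM kernel that satisfies (\ref{eq:accept}). Put $\Delta(t)=\sup_{|f|\le1}\Var(P_tf)$. The upper bounds below follow the method of \citet{RW}.

\begin{proposition}
For large $t$ the following hold. Under (H), $\Delta(t)\asymp T(\sqrt t)$. If $\pi$ is composite and $-\log T(r)\asymp r^p$ for large $r$, with $0<p<1$, then $-\log\Delta(t)\asymp t^{p/(2-p)}$.
\end{proposition}

\begin{proof}
The second case falls under (W). Let $|f|\le1$ and $\nu=\Var(f)>0$. One of the two functions $F=(f-\operatorname{med}f)_\pm$ has $\int F^2\dif\Pi\ge\nu/2$. Apply the isoperimetric bound, or Lemma \ref{lem:flux}, to those sets $\{F^2>s\}$, $0<s<4$, that have probability at least $\nu/16$. The co-area and Cauchy--Schwarz inequalities give
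\begin{align*}
c\,\kappa(\nu/16)\Big(\int F^2\dif\Pi-\frac\nu4\Big)\le2\Big(\E(F)\int F^2\dif\Pi\Big)^{1/2}.
\end{align*}
Hence $\E(f)\ge\E(F)\ge c\nu\kappa(\nu/16)^2$.

The variance of $P_tf$ decreases at rate at least $\E(P_tf)$; for the kernel this uses positivity. So it falls below $2^{-k}$ within time $C\sum_{j=1}^k\kappa(2^{-j})^{-2}$. Under (W) this time is at most $Ck^{2/p-1}$, which gives the upper bound on $\Delta$. Under (H), Proposition \ref{pro:balls} gives $T(2r)\ge cT(r)$ and $R(v/2)\ge(1+c)R(v)$. The time is then at most $CR(2^{-k})^2$, and so $\Delta(t)\le CT(c\sqrt t)\le CT(\sqrt t)$.

For the lower bounds take $f=\min\{1,(\|x\|-r)_+/a\}$ with $r$ and $a$ large. Then $\Var(f)\ge T(r+a)/2$ and $\E(f)\le CT(r)/a^2$. If $T(r+a)\ge cT(r)$, then Jensen's inequality for the spectral measure of $f-\int f\dif\Pi$ gives
\begin{align*}
\Delta(t)\ge c\,T(r)\exp(-Ct/a^2).
\end{align*}
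Under (H) take $r=a=\sqrt t$. In the second case put $s=t^{1/(2-p)}$ and $a=s^{1-p}$. The interval $[s,2s]$ contains $\lfloor s^p\rfloor$ consecutive steps of length $a$, and $T(2s)\ge e^{-Cs^p}$. So $T(r+a)\ge cT(r)$ for one of these steps, and $\Delta(t)\ge ce^{-Cs^p}$.
\end{proof}

\subsection{Necessity of a condition in discrete time}

The MpCN diffusion has a spectral gap for all targets satisfying Assumption \ref{ass}. We close by showing that no fixed proposal kernel has this property. Thus the extra condition in Corollary \ref{cor:mh} cannot be removed by choosing another proposal. For $\theta\in\R^2$ let $\Pi_\theta$ have the composite density
\begin{align*}
\pi_\theta(x)\propto(1+x_1^2)^{-1}\exp\left(-e_\theta(x)^2/2\right),\qquad e_\theta(x)=x_2-\theta_1x_1-\theta_2x_1^2.
\end{align*}

\begin{proposition}
Let $Q$ be any transition kernel on $\R^2$. For each $\theta$, let $P_\theta$ be a $\Pi_\theta$-reversible kernel with $P_\theta(x,A)\le Q(x,A)$ whenever $x\notin A$. Then for almost every $\theta$, $P_\theta$ has no spectral gap.
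\end{proposition}

\begin{proof}
Let $f(x)=\min\{1,(|x_1|/r-1)_+\}$ with $r$ large. Its variance is at least $c/r$ and does not depend on $\theta$. Let $X\sim\Pi_\theta$ and $X^*\sim Q(X,\cdot)$. By reversibility we may count only the moves that increase $|x_1|$. Since $e_\theta$ is standard normal under $\Pi_\theta$, the Dirichlet form of $P_\theta$ at $f$ is at most
\begin{align*}
H_r(\theta)=\mathbb E_\theta\left[(f(X)-f(X^*))^2;\ |X_1|<|X_1^*|,\ |e_\theta(X^*)|\le\log r\right]+2e^{-(\log r)^2/2}.
\end{align*}

Let $\theta\sim N_2(0,I_2)$, and condition on $X$, $X^*$ and $e_\theta(X)$. Write $a=X_1$ and $b=X_1^*$. Only $|b|>\max\{r,|a|\}$ contributes. The component of $\theta$ orthogonal to $(1,a)$ is still standard normal. So $e_\theta(X^*)$ is conditionally normal with standard deviation $|b||b-a|/\sqrt{1+a^2}$. Also $(f(X)-f(X^*))^2\le|b-a|/r$. The conditional expectation of the first term is therefore at most
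\begin{align*}
\frac{C\log r}{r}\,\frac{\sqrt{1+a^2}}{|b|}\le\frac{C\log r}{r}\min\left\{1,\frac{1+|a|}{r}\right\}.
\end{align*}
Since $a$ is Cauchy distributed, $\mathbb E[H_r(\theta)]\le C(\log r)^2/r^2$. By Fatou's lemma along the integers, $\liminf_rrH_r(\theta)=0$ for almost every $\theta$. For such $\theta$ the Poincar\'e inequality fails.
\end{proof}

\end{document}
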